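\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}[1]{\mathbb{P}\!\left\{{#1}\right\}}
\newcommand{\pmax}{p_{\max}^m}

\title{Private Prediction Sets from One Leave-One-Out Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction set calibrated on sensitive records should cover the true response without exposing those records. Angelopoulos, Bates, Zrnic, and Jordan showed that a private quantile of the calibration scores achieves both goals, with little excess coverage. We give a short, self-contained proof of their theorem. We hold out each score in turn, bound the odds that the cutoff falls below it, and add up. Reflecting the real line turns the resulting lower bound on coverage into the upper bound. The proof needs no accuracy theorem for the private quantile, no failure event, and no distribution theory for order statistics. It also shows that the procedure's tuning parameter can be dropped, and that exchangeability suffices for validity.
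\end{abstract}

\section{Introduction}

A hospital that deploys a diagnostic model may wish to report, for each patient, a set of diagnoses that is likely to include the correct one. Conformal prediction supplies such sets. From a fitted model and $n$ calibration examples, it builds a set-valued function $\C$ for which a new example $(X,Y)$ obeys
\begin{equation}
\label{eq:coverage}
\PP{Y\in\C(X)}\ge 1-\alpha .
\end{equation}
The function $\C$ depends on the calibration examples, however, and publishing it can disclose information about the people who provided them.

Angelopoulos, Bates, Zrnic, and Jordan~\cite{abzj} resolved this conflict by drawing the cutoff that defines $\C$ from the exponential mechanism, aimed at a slightly raised quantile. Their analysis has two stages. The first shows that the cutoff lies between two order statistics, outside events of small probability. The second compares the coverage of those order statistics with beta random variables. The two stages are then combined, once for a lower bound and once for an upper bound. The probability of the exceptional event survives in the algorithm as a parameter $\gamma$ that the user must tune.

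\subsection{Our contribution}

We give a one-stage proof of the main result of~\cite{abzj}.

\begin{theorem}[Informal preview; Angelopoulos et al.~\cite{abzj}]
Calibration by Algorithm~\ref{alg:quantile}, at the level~\eqref{eq:level}, is $\epsilon$-differentially private and has coverage at least $1-\alpha$. For scores with bounded density and a suitable number of bins, its coverage is at most $1-\alpha+\tilde O((n\epsilon)^{-1})$.
\end{theorem}

Here $\tilde O$ hides a logarithm, which is also present in the formal statements of~\cite{abzj}. Those statements are Proposition~\ref{prop:privacy}, Theorems~\ref{thm:lower} and~\ref{thm:upper}, and Corollary~\ref{cor:rate}, and we keep their numbering.

The idea is to compare the cutoff directly with the test score. If $k$ calibration scores are at least as large as the test score, then every cutoff that misses the test point also misses those $k$ points. The mechanism penalizes such cutoffs exponentially in $k$. Summing over $k$ bounds the probability of a miss. The mechanism treats left and right alike, so the same sum bounds the probability of overshooting the test score. All the coverage results follow from this one estimate, Lemma~\ref{lem:sum}, by substitution.

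We recover the constants of~\cite{abzj} and obtain validity at a lower quantile level, free of $\gamma$. Three boundary cases in the printed statements need repair under any proof: the range of $\alpha$ is reversed, the algorithm is undefined at level one, and the upper bound omits a rounding term that matters for very large $\epsilon$. We flag each where it arises, and Appendix~\ref{app:boundary} shows why it is needed.

\subsection{Related work}

Differential privacy is due to Dwork et al.~\cite{dmns}, and the exponential mechanism to McSherry and Talwar~\cite{mt}. The quantile routine of~\cite{abzj} extends the private median of Feldman and Steinke~\cite{fs}. Split conformal prediction is developed in~\cite{papadopoulos,vgs,lei}; see~\cite{abb} for a textbook account.

Several later papers study private calibration. Humbert et al.~\cite{humbert} carry the mechanism of~\cite{abzj}, with its tuning parameter, to a federated setting. Wu et al.~\cite{wu} use it with a smaller correction and prove coverage under two additional assumptions on the thresholds. Closest in argument are Romanus and Molinari~\cite{rm} and Cho and Awan~\cite{ca}, who analyze a different mechanism, noisy binary search, by combining a high-probability bound on its rank error with the uniformity of the test rank. Transferred to the present mechanism, their approach would dispense with the beta distribution. It would retain the accuracy lemma, the failure event, and the passage through intermediate order statistics, all of which we avoid.

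Our ingredients are familiar. Averaging over the held-out point is the basic device of conformal prediction~\cite{vgs}. Comparing the weights of bad outputs with that of one good output is how the exponential mechanism is usually analyzed~\cite{mt}, and bounds on its expected error of order $\log m/\epsilon$, for $m$ outputs, are standard (see, e.g.,~\cite{bassily}). The observation that an empirical quantile has penalty at most $n$ appears in~\cite{abzj}; we reprove it in one sentence. What we add is to make the weight comparison at the held-out score and sum it over that score's rank.

\section{Preliminaries}

Fix a score function $S$ with values in $[0,1]$. Let $(X_i,Y_i)$, $1\le i\le n$, be the calibration data and let $(X,Y)=(X_{n+1},Y_{n+1})$ be the test point. We assume that these $n+1$ pairs are exchangeable, which includes the i.i.d.\ setting of~\cite{abzj}.

Fix also a grid $G=\{e_1,\dots,e_m\}$ of bin edges, with $0<e_1<\dots<e_m=1$. Let $z_i$ be the smallest edge that is at least $S(X_i,Y_i)$. A cutoff $\hat s\in G$ defines the sets $\C(x)=\{y:S(x,y)\le\hat s\}$. Because $\hat s$ is an edge,
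\begin{equation}
\label{eq:round}
Y\in\C(X)\iff z_{n+1}\le\hat s .
\end{equation}

Call two datasets \emph{neighbors} if one arises from the other by adding, deleting, or replacing a record.

\begin{definition}[Differential privacy~\cite{dmns}]
A randomized algorithm is \emph{$\epsilon$-differentially private} if passing from a dataset to a neighbor multiplies the probability of each output event by at most $e^\epsilon$.
\end{definition}

The cutoff is chosen as follows, using randomness independent of all the data.

\begin{algorithm}[H]
\textbf{input:} rounded scores $z_1,\dots,z_n\in G$, privacy level $\epsilon>0$, quantile level $q>0$\\
If $q\ge1$, return $\hat s=1$. Otherwise put $\lambda=\frac{\epsilon}{2}\min\{q,1-q\}$, and give each $t\in G$ the penalty
\[
w(t)=\max\left\{\frac{\#\{i\le n:z_i<t\}}{q},\ \frac{\#\{i\le n:z_i>t\}}{1-q}\right\}.
\]
\textbf{output:} $\hat s=t$ with probability proportional to the weight $e^{-\lambda w(t)}$
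\caption{Private quantile of Angelopoulos et al.~\cite{abzj}}
\label{alg:quantile}
\end{algorithm}

In~\cite{abzj} the level is capped at one, where $w$ is undefined. We have filled in this case with the usual conformal convention of returning every label.

\section{Main algorithm and guarantees}

Given $\epsilon>0$ and $\alpha,\gamma\in(0,1)$, the procedure of~\cite{abzj} runs Algorithm~\ref{alg:quantile} at the level
\begin{equation}
\label{eq:level}
\tilde q=\frac{(n+1)(1-\alpha)}{n(1-\gamma\alpha)}+\frac{2}{n\epsilon}\log\frac{m}{\gamma\alpha}.
\end{equation}
We treat the level as a public parameter, held fixed when neighboring datasets are compared. This is implicit in the appeal to the exponential mechanism in~\cite{abzj}.

\begin{proposition}[Privacy guarantee]
\label{prop:privacy}
At every level $q$, Algorithm~\ref{alg:quantile} is $\epsilon$-differentially private, and hence so is the release of $\C$.
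\end{proposition}

The substance of the theory is in the coverage bounds.

\begin{theorem}[Coverage guarantee]
\label{thm:lower}
Suppose that $\tilde q\ge1/2$, as is the case whenever $\alpha\le1/2$. Then the sets calibrated at level $\tilde q$ satisfy~\eqref{eq:coverage}. More generally, for any $\alpha\in(0,1)$, \eqref{eq:coverage} holds at every level $q\ge\max\{q_0,1/2\}$, where
\[
q_0=\frac{(n+1)(1-\alpha)}{n}+\frac{2\log m}{n\epsilon}.
\]
\end{theorem}

\begin{remark}
Since $q_0<\tilde q$ for every $\gamma$, there is no need to tune $\gamma$. The hypothesis printed in~\cite{abzj} is $\alpha\in(0.5,1)$, evidently a misprint for $1-\alpha\in(0.5,1)$: the proof there uses $\tilde q\ge1/2$, and the conclusion can fail without it.
\end{remark}

\begin{proof}[Proof sketch]
Sort all $n+1$ scores in decreasing order and hold out the one with $k$ predecessors. Each edge below it has penalty at least $k/(1-q)$, while some edge has penalty at most $n$. Once $k$ exceeds $n(1-q)$, the odds of a miss are therefore at most $(m-1)e^{-\epsilon(k-n(1-q))/2}$. Summing over $k$ gives at most $1+n(1-q)+(2/\epsilon)\log m$ expected misses in $n+1$ trials. For $q\ge q_0$, this is at most $(n+1)\alpha$. The complete argument is in Appendices~\ref{app:aux} and~\ref{app:lower}.
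\end{proof}

We turn to excess coverage. Write $\pmax=\max_{t\in G}\PP{z_1=t}$ for the largest mass of a bin. Put $\rho=\max\{\tilde q/(1-\tilde q),1\}$ if $\tilde q<1$, and $\rho=1$ otherwise. The upper bound stated in~\cite{abzj} is
\[
U=1-(1-\gamma)\alpha+(1-\gamma\alpha)\left(2\pmax+\frac{2(1+\rho)\log(m/(\gamma\alpha))}{(n+1)\epsilon}\right).
\]

\begin{theorem}[Coverage upper bound]
\label{thm:upper}
For i.i.d.\ data, the sets calibrated at level $\tilde q$ satisfy
\begin{equation}
\label{eq:upper}
\PP{Y\in\C(X)}\le\frac{n\tilde q+1+(2\rho/\epsilon)\log m}{n+1}+\pmax .
\end{equation}
In particular, coverage is at most $U$ if $\epsilon\le2\rho\log(1/(\gamma\alpha))$ or if $m\le n+1$, and it is at most $U+1/(n+1)$ in all cases.
\end{theorem}

For $\alpha=0.1$, the first condition holds for every $\epsilon\le41$. The bound $U$ is false without some restriction; its derivation in~\cite{abzj} drops a ceiling in the last display, and restoring the ceiling costs a term of order $1/(n+1)$. Choosing the number of bins now gives the rate.

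\begin{corollary}[Coverage upper bound, simplified form]
\label{cor:rate}
Fix $\alpha$, and let the data be i.i.d.\ with a score density bounded by a fixed constant. Use $m\asymp n\epsilon$ equally spaced edges and $\gamma=1/m$. As $n$ and $n\epsilon$ tend to infinity,
\[
\PP{Y\in\C(X)}\le1-\alpha+\frac1{n+1}+O\left(\frac{\log(n\epsilon/\alpha)}{n\epsilon}\right).
\]
For bounded $\epsilon$ the last term absorbs $1/(n+1)$, giving the form stated in~\cite{abzj}.
\end{corollary}

\section{Discussion}

Marginal coverage is an average over the rank of the test point, and it can be bounded without first locating the private cutoff. Doing so gives a simple description of the cost of privacy. An exact empirical $q$-quantile falls below the test score with probability at most $(1+(1-q)n)/(n+1)$, and above it with probability at most $(1+qn)/(n+1)$. Lemma~\ref{lem:sum} says that the private quantile obeys the same two bounds, with $n$ in the numerators replaced by $n+\lambda^{-1}\log m$. The parameter $\gamma$ came from the earlier analysis, and the procedure does not need it.

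\appendix

\section{Auxiliary result}
\label{app:aux}

The following lemma holds for any set $G$ of $m$ real numbers. Ties among the scores are allowed.

\begin{lemma}
\label{lem:sum}
Let $0<q<1$ and put $N=n+\lambda^{-1}\log m$. The output of Algorithm~\ref{alg:quantile} satisfies
\[
\PP{\hat s<z_{n+1}}\le\frac{1+(1-q)N}{n+1}
\qquad\text{and}\qquad
\PP{\hat s>z_{n+1}}\le\frac{1+qN}{n+1}.
\]
\end{lemma}

\begin{proof}
Sort $z_1,\dots,z_{n+1}$ as $x_0\ge\dots\ge x_n$. Given this list, let $\pi_k$ be the probability that the algorithm, run with the entry $x_k$ held out, returns an edge strictly below $x_k$. The data are exchangeable and the algorithm ignores the order of its inputs, so averaging over the held-out index gives
\[
(n+1)\,\PP{\hat s<z_{n+1}}=\E[\pi_0+\dots+\pi_n].
\]

Consider the run without $x_k$, and put $u_k=k/(1-q)-n$. An edge $t<x_k$ lies below $x_0,\dots,x_{k-1}$, so $w(t)\ge n+u_k$. The $\lceil nq\rceil$-th smallest input $t^*$ has at most $nq$ inputs strictly below it and at most $n(1-q)$ strictly above it, so $w(t^*)\le n$. If $u_k>0$, then $t^*$ is not among the edges below $x_k$. There are thus at most $m-1$ of them, and comparing their weights with that of $t^*$ gives
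\[
\frac{\pi_k}{1-\pi_k}\le(m-1)e^{-\lambda u_k}.
\]
Hence $\pi_k\le g(u_k)$ for all $k$, where
\[
g(u)=1\quad(u\le0),\qquad
g(u)=\frac{(m-1)e^{-\lambda u}}{1+(m-1)e^{-\lambda u}}\quad(u>0).
\]
The function $g$ is nonincreasing, and on $(0,\infty)$ it has antiderivative $-\lambda^{-1}\log(1+(m-1)e^{-\lambda u})$. The points $u_k$ start at $-n$ and are spaced $1/(1-q)$ apart. Therefore
\[
\sum_{k=0}^n\pi_k\le1+(1-q)\int_{-n}^\infty g(u)\,du=1+(1-q)\left(n+\frac{\log m}{\lambda}\right),
\]
which proves the first inequality.

Negating all scores and edges and replacing $q$ by $1-q$ preserves $\lambda$ and every penalty. The first inequality for this reflected problem is the second inequality.
\end{proof}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:privacy}}

This is the usual argument~\cite{mt}. For $q\ge1$ the output is constant. For $q<1$, passing to a neighbor changes each count by at most one, and so changes $\lambda w(t)$ by at most $\epsilon/2$. Each weight, and the sum of the weights, changes by a factor in $[e^{-\epsilon/2},e^{\epsilon/2}]$. Their ratio changes by a factor of at most $e^\epsilon$. \qed

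\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Let $q\ge\max\{q_0,1/2\}$; this includes $q=\tilde q$ when $\tilde q\ge1/2$. If $q\ge1$, coverage is one. Otherwise $(1-q)/\lambda=2/\epsilon$, so \eqref{eq:round} and Lemma~\ref{lem:sum} give
\[
\PP{Y\in\C(X)}=1-\PP{\hat s<z_{n+1}}\ge\frac{nq-(2/\epsilon)\log m}{n+1}.
\]
The right side is at least $1-\alpha$ because $q\ge q_0$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $c$ be the coverage and $B$ the right side of~\eqref{eq:upper}. If $\tilde q\ge1$, then $B\ge1\ge c$. Otherwise $\tilde q/\lambda=2\rho/\epsilon$, and Lemma~\ref{lem:sum} and the independence of $\hat s$ and $z_{n+1}$ give
\[
c=\PP{\hat s>z_{n+1}}+\PP{\hat s=z_{n+1}}\le\frac{1+\tilde qN}{n+1}+\pmax=B.
\]
It remains to express this in terms of $U$. Put $\delta=\gamma\alpha$. Since $c\le1$ and $c\le B$, substituting~\eqref{eq:level} yields
\[
c\le\delta+(1-\delta)B=U+(1-\delta)\left(\frac{1-(2\rho/\epsilon)\log(1/\delta)}{n+1}-\pmax\right).
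\]
The last bracket is at most $1/(n+1)$. As $\pmax\ge1/m$, it is nonpositive under either of the stated conditions. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}

Here $\tilde q\to1-\alpha$, so $\rho$ stays bounded. Also $\pmax=O(1/m)$, and
\[
\frac{n\tilde q}{n+1}=\frac{1-\alpha}{1-\alpha/m}+\frac{2\log(m^2/\alpha)}{(n+1)\epsilon}
=1-\alpha+O\left(\frac{\log(n\epsilon/\alpha)}{n\epsilon}\right).
\]
Insert these estimates in~\eqref{eq:upper}. \qed

\section{Boundary cases}
\label{app:boundary}

These examples explain our three departures from the wording of~\cite{abzj}. None is used in the proofs above. In each, the edges are equally spaced.

\paragraph{The range of $\alpha$.}
Take $\epsilon=1$, $\alpha=9/10$, $\gamma=2/9$, and $m=\lceil e^{n/16}\rceil$, and let $n\to\infty$. Then $\tilde q\to1/4$ and $\lambda\to1/8$. Let the scores be i.i.d., equal to $e_{m-1}$ with probability $1/4$ and to $e_m$ otherwise. By the law of large numbers, these two edges have penalty $n+o_P(n)$. The other $m-2$ edges have penalty $4n/3+o(n)$ and never cover the test point. The odds of selecting one of the top two edges are $\exp(n/24-n/16+o_P(n))$. Coverage therefore tends to zero, although $1-\alpha=1/10$.

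\paragraph{Level one.}
One might define the algorithm at level one by letting $q\uparrow1$, which gives the weights $\exp(-\frac\epsilon2\#\{i\le n:z_i>t\})$. Take $m=2$, let every score equal $1$, and send $\epsilon\to0$ with the other parameters fixed. Eventually $\tilde q>1$, and the coverage of this variant tends to $1/2$. It thus violates~\eqref{eq:coverage} for every $\alpha<1/2$.

\paragraph{The rounding term.}
Take $n=3$, $\alpha=2/5$, $\gamma=1/m$, $\epsilon=m$, and i.i.d.\ uniform scores, and let $m\to\infty$. Then $\tilde q\to4/5$, $\lambda\sim m/10$, and $U\to3/5$. With probability tending to one, the rounded scores are distinct. The largest rounded calibration score then has penalty $2/\tilde q\to5/2$, while every other edge has penalty at least $\min\{3/\tilde q,1/(1-\tilde q)\}\to15/4$. The odds against selecting that score are at most $m\exp(-m/8+o(m))$, so coverage tends to $3/4>3/5$.

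\end{document}
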